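# A SHORT PROOF OF THE ORACLE INEQUALITIES FOR WEIGHTED DENSITY ESTIMATORS WITH BIASED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded density is estimated from $n$ observations whose distribution function is distorted by a known link, with first derivative bounded away from zero and bounded second derivative. Comte and Rebafka (2016) proved a pointwise and a global oracle inequality for a weighted kernel estimator with Goldenshluger–Lepski bandwidth selection. Both are obtained here by one elementary argument, without the inequalities of Talagrand, Bernstein or Dvoretzky–Kiefer–Wolfowitz. As in the original statements, the kernel is bounded and integrable, the penalty constant exceeds a numerical threshold, and there are at most $n$ bandwidths in $[1/n,1]$, all at least $\log^2(n)/n$ in the pointwise case. The original summability conditions on the bandwidths are not needed. The bound for the trigonometric projection estimator follows too, with a penalty threshold inversely proportional to the length of the estimation interval.

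**Keywords.** Adaptive density estimation. Bandwidth selection. Biased data. Oracle inequality. Weighted estimators.

## 1. Introduction

In a biased data model the observations do not follow the distribution one wants to estimate. We consider an i.i.d. sample $Z_1,\dots,Z_n$ with distribution function

$$G(x)=H(F(x)),\qquad x\in\mathbb R, \tag{1}$$

where the link $H$ is known and the target is the density $f$ of $F$. The standard example is the pile-up model of time-resolved fluorescence, in which only the smallest of a random number of lifetimes is recorded. Adaptive estimation in such models has been studied by Comte and Rebafka (2012) with model selection and by Navarro et al. (2015) with wavelets.

Comte and Rebafka (2016), hereafter CR, weight each observation according to its rank and select the bandwidth of the resulting kernel estimator by the method of Goldenshluger and Lepski (2011). Their main results, Theorems 4.2 and 4.3, are oracle inequalities for the pointwise and the integrated risk. Each is proved through its own five-term decomposition. The terms are bounded by Bernstein's inequality, by the inequality of Talagrand (1996) in the form of Klein and Rio (2005), and by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). Even for direct observations, the usual proof for the integrated risk rests on Talagrand's inequality, see for instance Lacour and Massart (2015).

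We prove the two theorems together, for the same estimators and under a subset of the original assumptions. The argument has three parts.

1. The rank weights approximate certain i.i.d. weights with a small *relative* error. Hence the error of the estimator with a kernel $L$ is controlled by two centered i.i.d. averages, built on $L$ and on $|L|$. These kernels have the same norms, so one computation serves for both.
2. A single deviation bound for averages in a Hilbert space, proved in a few lines, covers the pointwise loss, the integrated loss and the ranks.
3. On the resulting event, the oracle inequalities follow from the triangle inequality.

Several ingredients are borrowed. The deterministic comparison in the third part is that of Goldenshluger and Lepski (2011). Working on one event, with a crude bound on its complement, is standard and is done by Lacour and Massart (2015). The statement of the Hilbert space bound is not new: up to constants it follows from Talagrand's inequality, and Janz (2026, Proposition 4.6) gives a time-uniform martingale inequality of this type. Our proof of it combines the exponential of a smoothed norm, as in Pinelis (1994), with a pathwise reduction to scalar increments, as in Rakhlin and Sridharan (2015). To pass from kernel to projection estimators we use the device of Gallagher (1970, Lemma 1). None of these results is assumed below.

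Section 2 sets out the model. Section 3 defines the estimators and states the deviation bound from which the theorems of Section 4 follow. Section 5 compares the outcome with CR, and the proofs are in Section 6.

## 2. Model and assumptions

**2.1. Notations.** Throughout, $n\ge2$. We write $\|\cdot\|_q$ for the $\mathbb L^q$-norm, $\|\cdot\|_\infty$ for the supremum norm and $*$ for convolution. Young's inequality reads $\|L*u\|_q\le\|L\|_1\|u\|_q$. The empirical distribution function of the sample is $\hat G_n$. Ties in an $\arg\min$ are broken by any fixed rule.

**2.2. Assumptions and weights.** The link $H$ is a twice differentiable bijection of $[0,1]$ such that, for some $a,b>0$,

$$H'(u)\ge a,\qquad |H''(u)|\le b,\qquad u\in[0,1]. \tag{2}$$

Let $w=(H^{-1})'=1/H'(H^{-1})$. Then $0<w\le1/a$ and $\|w\|_2\ge\int_0^1w=1$. If $g$ is the density of $G$, then $f=w(G)g$. The derivative of $1/w$ is $H''(H^{-1})w$, which is bounded by $b/a$. Therefore

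$$|w(u)-w(u')|=w(u)w(u')\left|\frac1{w(u)}-\frac1{w(u')}\right|\le\frac b{a^2}\,|u-u'|\,w(u').$$

Define the observed weights $\hat W_i=w(\hat G_n(Z_i))$ and the ideal weights $W_i=w(G(Z_i))$. Since $G(Z_i)$ is uniform on $[0,1]$, we have for every bounded measurable $\psi$

$$0\le W_i\le\frac1a,\qquad \mathbb E[W_i^2]\le\|w\|_2^2,\qquad \mathbb E[W_i\psi(Z_i)]=\int\psi f. \tag{3}$$

The bound on the increments of $w$ gives

$$|\hat W_i-W_i|\le\frac b{a^2}\,\|\hat G_n-G\|_\infty\,W_i. \tag{4}$$

## 3. Density estimators and a deviation bound

**3.1. Estimators.** Let $K$ be bounded and integrable with $\int K=1$, and put $K_h=K(\cdot/h)/h$ for $h>0$. The weighted kernel estimator and its auxiliary version are

$$\hat f_h(x)=\frac1n\sum_{i=1}^n\hat W_iK_h(x-Z_i),\qquad \hat f_{h,h'}=K_h*\hat f_{h'}=\hat f_{h',h}.$$

We let $K_0$ be the Dirac mass at $0$, so that $\hat f_{0,h'}=\hat f_{h'}$.

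Let $I$ be a compact interval of length $\ell>0$. Let $S_m\subset\mathbb L^2(I)$ be the space of $\ell$-periodic trigonometric polynomials of degree at most $m$. It has dimension $D_m=2m+1$. Denote by $(\varphi_j)_{0\le j<D_m}$ an orthonormal basis of $S_m$, extended by zero outside $I$, and by $\Pi_m$ the orthogonal projection on $S_m$. The weighted projection estimator is

$$\tilde f_m=\sum_{j=0}^{D_m-1}\Big(\frac1n\sum_{i=1}^n\hat W_i\varphi_j(Z_i)\Big)\varphi_j .$$

In CR, $\hat f_h$ and $\tilde f_m$ are called $\hat f_h^{\text{ker-W}}$ and $\hat f_m^{\text{proj-W}}$.

**3.2. Pointwise and integrated deviations.** The pointwise setting (P), at a fixed $x_0\in\mathbb R$, and the global setting (G) are each described by a seminorm $N$, an exponent $p$ and a variance term $v$:

$$\begin{aligned}
\text{(P)}\quad&N(u)=|u(x_0)|,&&p=\infty,&&v(h)=\|K\|_1^2\|K\|_2^2\,\frac{\|f\|_\infty}a\,\frac{\log n}{nh};\\
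\text{(G)}\quad&N(u)=\|u\|_2,&&p=2,&&v(h)=\|K\|_1^2\|K\|_2^2\,\frac{\|w\|_2^2}{nh}.
\end{aligned}$$

In both settings $N(u)\le\|u\|_p$, and $|u|\le u'$ implies $N(u)\le N(u')$.

**Proposition 3.1.** *Assume (2), that $f$ is bounded and that $K$ is bounded and integrable. Let $\mathcal H$ be a set of at most $n$ positive bandwidths. In setting (P), assume also that $nh\ge\log^2n$ for all $h\in\mathcal H$. There exist $n_0$ and $c$, depending only on $a,b,\|f\|_\infty,\|K\|_1,\|K\|_2,\|K\|_\infty$, such that for $n\ge n_0$, with probability at least $1-5n^{-3}$,*

$$N(\hat f_{h,h'}-K_h*K_{h'}*f)\le\sqrt{500\,v(h')}+\rho_n\qquad\text{for all }h\in\mathcal H\cup\{0\},\ h'\in\mathcal H, \tag{5}$$

*where $\rho_n=c\sqrt{\log(n)/n}$.*

## 4. Bandwidth and model selection

The selection rules are those of CR, and the theorems carry the same numbers as theirs.

**4.1. Model selection.** For an integer $1\le m_n\le n$, let

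$$\hat m=\arg\min_{1\le m\le m_n}\big\{-\|\tilde f_m\|_2^2+\mathrm{pen}(m)\big\},\qquad \mathrm{pen}(m)=\kappa\|w\|_2^2\frac{D_m}n .$$

**Theorem 4.1.** *Assume (2) and that $f$ is bounded on $I$. If $\kappa\ge10^4/\ell$, then*

$$\mathbb E\|\tilde f_{\hat m}-f\mathbb 1_I\|_2^2\le\min_{1\le m\le m_n}\big\{27\|f\mathbb 1_I-\Pi_mf\|_2^2+7\,\mathrm{pen}(m)\big\}+C\frac{\log n}n,$$

*where $C$ depends only on $a,b,\ell$ and $\|f\mathbb 1_I\|_\infty$.*

CR assume $m_n=O(\sqrt n)$ and obtain the remainder $\log^2(n)/n$. They state a threshold for $\kappa$ that does not involve $\ell$, but their computation uses $\sum_j\varphi_j^2=D_m$, which is the normalization $\ell=1$. The factor $1/\ell$ expresses a change of units: multiplying the data and $I$ by $s>0$ and dividing $\kappa$ by $s$ leaves $\hat m$ unchanged.

**4.2. Pointwise bandwidth selection.** From now on, the collection of bandwidths satisfies

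$$\mathcal H\subset[1/n,1],\qquad 1\le\#\mathcal H\le n. \tag{6}$$

In either setting, put $V(h)=\kappa v(h)$ and

$$A(h)=\max_{h'\in\mathcal H}\big[N(\hat f_{h,h'}-\hat f_{h'})^2-V(h')\big]_+,\qquad \hat h=\arg\min_{h\in\mathcal H}\{A(h)+V(h)\}. \tag{7}$$

**Theorem 4.2.** *Assume (2) and (6), that $f$ is bounded, that $K$ is bounded and integrable, and that $nh\ge\log^2n$ for all $h\in\mathcal H$. Let $\hat h$ be given by (7) in setting (P), with $\kappa\ge4000$. Then*

$$\mathbb E\big[(\hat f_{\hat h}(x_0)-f(x_0))^2\big]\le\min_{h\in\mathcal H}\big\{33\|K\|_1^2\|K_h*f-f\|_\infty^2+8V(h)\big\}+C\frac{\log n}n,$$

*where $C$ depends only on $a,b,\|f\|_\infty,\|K\|_1,\|K\|_2,\|K\|_\infty$.*

CR also require $n^{-1}\sum_{h\in\mathcal H}1/h\le S$, and their remainder depends on $S$.

**4.3. Global bandwidth selection.** Since $\|K\|_1\ge1$, the factor $\max(\|K\|_1^2,1)$ in the global penalty of CR equals $\|K\|_1^2$. Thus (7) in setting (G) is their rule.

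**Theorem 4.3.** *Assume (2) and (6), that $f$ is bounded and that $K$ is bounded and integrable. Let $\hat h$ be given by (7) in setting (G), with $\kappa\ge4000$. Then*

$$\mathbb E\|\hat f_{\hat h}-f\|_2^2\le\min_{h\in\mathcal H}\big\{33\|K\|_1^2\|K_h*f-f\|_2^2+8V(h)\big\}+C\frac{\log n}n,$$

*where $C$ depends only on $a,b,\|f\|_\infty,\|K\|_1,\|K\|_2,\|K\|_\infty$.*

Here $f$ is square integrable because $\|f\|_2^2\le\|f\|_\infty$. CR also require that $\sum_{h\in\mathcal H}e^{-c/h}$ be bounded independently of $n$ for every $c>0$.

## 5. Conclusion

Theorems 4.2 and 4.3 contain the two kernel theorems of CR, with the same remainder and the same form of leading constants, and without their summability conditions. One deviation bound replaces the two five-term decompositions, and it also yields the projection theorem.

The statements of CR only assert that thresholds for $\kappa$ exist. Ours are not optimized and exceed the values $80$ and $40$ that appear in their kernel proofs. They are not meant to replace calibration in practice.

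## 6. Appendix

The only probabilistic tool is Lemma 6.1, which is stated and proved in Subsection 6.4.

### 6.1. Proof of Proposition 3.1

Put $k=\|K\|_1\ge1$, $t=5\log n$ and $\varepsilon=6(b/a^2)\sqrt{t/n}$. Take $n_0$ so large that $n\ge16t$ and $\varepsilon\le1$ for $n\ge n_0$.

*The weights.* For $1\le j<n$ choose $z_j$ with $G(z_j)=j/n$. Apply Lemma 6.1 to $X_i=\mathbb 1\{Z_i\le z_j\}$ with $r=\sqrt{t/n}$. Outside an event of probability at most $ne^{-t}$, we get $|\hat G_n(z_j)-G(z_j)|\le5\sqrt{t/n}$ for all $j$. By monotonicity,

$$\|\hat G_n-G\|_\infty\le5\sqrt{t/n}+1/n\le6\sqrt{t/n},$$

so (4) gives $|\hat W_i-W_i|\le\varepsilon W_i$ for all $i$.

For a bounded integrable function $L$, let

$$\xi_L=\frac1n\sum_{i=1}^nW_iL(\cdot-Z_i)-L*f,$$

which is a centered i.i.d. average by (3). When $|\hat W_i-W_i|\le\varepsilon W_i$ for all $i$, we have at every point

$$\Big|\frac1n\sum_{i=1}^n\hat W_iL(\cdot-Z_i)-L*f\Big|\le|\xi_L|+\frac\varepsilon n\sum_{i=1}^nW_i|L|(\cdot-Z_i)=|\xi_L|+\varepsilon\,\xi_{|L|}+\varepsilon\,|L|*f. \tag{8}$$

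*The averages.* Fix $h\in\mathcal H\cup\{0\}$ and $h'\in\mathcal H$, and let $L$ be either $K_h*K_{h'}$ or its absolute value. By Young's inequality,

$$\|L\|_1\le k^2,\qquad\|L\|_2^2\le k^2\|K\|_2^2/h',\qquad\|L\|_\infty\le k\|K\|_\infty/h'.$$

We check the conditions of Lemma 6.1 with

$$r^2=5v(h')+\frac{k^4\|f\|_\infty t}{an}.$$

For this we use the bound $\mathbb E[W_1^2\psi^2(Z_1)]\le\|f\|_\infty\|\psi\|_2^2/a$, which follows from (3).

In setting (P), take $X_i=W_iL(x_0-Z_i)\in\mathbb R$. Then $t\,\mathbb E X_1^2\le5nv(h')\le nr^2$, which gives both moment conditions. Moreover $|X_1|\le\|L\|_\infty/a$, so

$$\Big(\frac{4t|X_1|}{nr}\Big)^2\le\frac{16\,t\,\|K\|_\infty^2}{a\|K\|_2^2\|f\|_\infty\,nh'}\le\frac{80\|K\|_\infty^2}{a\|K\|_2^2\|f\|_\infty\log n}.$$

In setting (G), take $X_i=W_iL(\cdot-Z_i)\in\mathbb L^2(\mathbb R)$. Then $\mathbb E\|X_1\|_2^2\le\|w\|_2^2\|L\|_2^2\le nv(h')\le nr^2$. If $\|u\|_2\le1$, then $\langle u,X_1\rangle=W_1\psi(Z_1)$ with $\psi=u*L(-\,\cdot)$ and $\|\psi\|_2\le k^2$. Hence $t\,\mathbb E\langle u,X_1\rangle^2\le nr^2$. Moreover $\|X_1\|_2\le\|L\|_2/a$ and $\|w\|_2\ge1$, so

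$$\Big(\frac{4t\|X_1\|_2}{nr}\Big)^2\le\frac{4t^2}{a^2n}.$$

In each setting the last bound tends to $0$ as $n\to\infty$, and we enlarge $n_0$ to make it at most $1$. Lemma 6.1 then gives $\mathbb P(N(\xi_L)>5r)\le e^{-t}$.

*Union bound.* There are at most $2n(n+1)$ functions $L$, so the exceptional events have total probability at most $5n^2e^{-t}=5n^{-3}$. Outside them, (8) with $L=K_h*K_{h'}$ yields

$$N(\hat f_{h,h'}-K_h*K_{h'}*f)\le10r+\varepsilon k^2\|f\|_p\le\sqrt{500\,v(h')}+k^2\Big(10\sqrt{\frac{\|f\|_\infty}a}+\frac{6b}{a^2}\|f\|_p\Big)\sqrt{\frac tn}.$$

Since $\|f\|_2^2\le\|f\|_\infty$, this is (5). □

### 6.2. Proof of Theorems 4.2 and 4.3

Fix $h\in\mathcal H$ and put $B=\|K_h*f-f\|_p$ and $k=\|K\|_1$. By the symmetry of $\hat f_{h,h'}$ and the two definitions in (7),

$$\begin{aligned}
N(\hat f_{\hat h}-f)^2&\le3N(\hat f_{\hat h}-\hat f_{h,\hat h})^2+3N(\hat f_{\hat h,h}-\hat f_h)^2+3N(\hat f_h-f)^2\\
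&\le3\big(A(h)+V(\hat h)\big)+3\big(A(\hat h)+V(h)\big)+3N(\hat f_h-f)^2\\
&\le6A(h)+6V(h)+3N(\hat f_h-f)^2.
\end{aligned}$$

Suppose that $n\ge n_0$ and that (5) holds. We have $500v\le V/8$ because $\kappa\ge4000$, and $N(K_{h'}*(K_h*f-f))\le kB$ by Young's inequality. Therefore, for all $h'\in\mathcal H$,

$$N(\hat f_h-f)\le B+\sqrt{V(h)/8}+\rho_n,\qquad N(\hat f_{h,h'}-\hat f_{h'})\le kB+\sqrt{V(h')/2}+2\rho_n.$$

The second bound gives $A(h)\le2(kB+2\rho_n)^2$. It follows that

$$N(\hat f_{\hat h}-f)^2\le33k^2B^2+8V(h)+105\rho_n^2.$$

On the other hand, $0\le\hat W_i\le1/a$ and $\hat h\ge1/n$ imply that always

$$N(\hat f_{\hat h}-f)\le n\|K\|_p/a+\|f\|_p.$$

So the event where (5) fails, whose probability is at most $5n^{-3}$, contributes at most $C/n$ to the risk. The same crude bound covers $2\le n<n_0$ after enlarging $C$. Taking the minimum over $h$ proves both theorems. □

### 6.3. Proof of Theorem 4.1

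Properties (3) and (4) are preserved when $W_i$ and $\hat W_i$ are multiplied by $\mathbb 1_I(Z_i)$ and $f$ is replaced by $f\mathbb 1_I$. So is the bound $\|f\|_2^2\le\|f\|_\infty$. Hence the proof of Proposition 3.1 in setting (G) applies verbatim to the signed measure

$$\nu=\frac1n\sum_{i=1}^n\hat W_i\mathbb 1_I(Z_i)\delta_{Z_i}-f\mathbb 1_I\,\mathrm dx.$$

Take $K=\mathbb 1_{[-1/2,1/2]}$ and the bandwidths $h_m=\ell/D_m$, for which $v(h_m)\le10^{-4}\mathrm{pen}(m)$. For $n\ge n_0$, with probability at least $1-5n^{-3}$,

$$\|K_{h_m}*\nu\|_2\le\sqrt{\mathrm{pen}(m)/20}+\rho_n\qquad\text{for all }m\le m_n.$$

We work on this event.

Let $e_j(x)=\ell^{-1/2}e^{2\pi\mathrm ijx/\ell}$ for $x\in\mathbb R$. For $|j|\le m$,

$$\int e_j(x)\,(K_{h_m}*\nu)(x)\,\mathrm dx=s_j\int e_j\,\mathrm d\nu,\qquad s_j=\frac{\sin(\pi j/D_m)}{\pi j/D_m}\ge\frac2\pi,$$

with $s_0=1$. The function $K_{h_m}*\nu$ vanishes outside an interval of length $2\ell$, on which the $e_j/\sqrt2$ are orthonormal. Bessel's inequality gives

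$$\|\tilde f_m-\Pi_mf\|_2^2=\sum_{|j|\le m}\Big|\int e_j\,\mathrm d\nu\Big|^2\le\frac{\pi^2}2\|K_{h_m}*\nu\|_2^2.$$

As $\pi^2/2\le5$, we obtain with $\rho=\sqrt5\rho_n$

$$\|\tilde f_m-\Pi_mf\|_2\le\tfrac12\sqrt{\mathrm{pen}(m)}+\rho\qquad\text{for all }m\le m_n. \tag{9}$$

Fix $m$, and put $B=\|f\mathbb 1_I-\Pi_mf\|_2$ and $\Delta=\|\tilde f_{\hat m}-\tilde f_m\|_2$. The models are nested, so $\Delta^2=\big|\|\tilde f_{\hat m}\|_2^2-\|\tilde f_m\|_2^2\big|$. If $\hat m\le m$, the definition of $\hat m$ gives $\Delta^2\le\mathrm{pen}(m)$. If $\hat m>m$, it gives $\mathrm{pen}(\hat m)\le\mathrm{pen}(m)+\Delta^2$, and by (9)

$$\Delta=\|(\Pi_{\hat m}-\Pi_m)\tilde f_{\hat m}\|_2\le B+\|\tilde f_{\hat m}-\Pi_{\hat m}f\|_2\le B+\tfrac12\big(\sqrt{\mathrm{pen}(m)}+\Delta\big)+\rho.$$

In both cases $\Delta\le2B+\sqrt{\mathrm{pen}(m)}+2\rho$. Using (9) again,

$$\|\tilde f_{\hat m}-f\mathbb 1_I\|_2^2\le\big(3B+\tfrac32\sqrt{\mathrm{pen}(m)}+3\rho\big)^2\le27B^2+7\,\mathrm{pen}(m)+27\rho^2.$$

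Finally, $\sum_j\varphi_j^2\le D_m/\ell$ implies that always $\|\tilde f_{\hat m}\|_2^2\le3n/(\ell a^2)$. This covers the exceptional event and the case $n<n_0$, as in Subsection 6.2. □

### 6.4. A deviation inequality in Hilbert space

**Lemma 6.1.** *Let $X_1,\dots,X_n$ be i.i.d. random elements of a separable real Hilbert space. Let $t\ge1$ and $r>0$ satisfy*

$$\mathbb E\|X_1\|^2\le nr^2,\qquad t\sup_{\|u\|\le1}\mathbb E\langle u,X_1\rangle^2\le nr^2,\qquad 4t\|X_1\|\le nr\ \text{ a.s.}$$

*Then*

$$\mathbb P\Big(\Big\|\frac1n\sum_{i=1}^nX_i-\mathbb EX_1\Big\|>5r\Big)\le e^{-t}.$$

*Proof.* The centered vectors $Y_i=t(X_i-\mathbb EX_i)/(nr)$ satisfy $\|Y_i\|\le1/2$, $\mathbb E\|Y_i\|^2\le t^2/n$, and $\mathbb E\langle u,Y_i\rangle^2\le t/n$ for $\|u\|\le1$.

Let $\phi(s)=\sqrt{t^2+\|s\|^2}$. Fix a vector $s$ and put $u=s/\phi(s)$, so that $\|u\|\le1$. Since $\phi(s+y)^2=\phi(s)^2+2\langle s,y\rangle+\|y\|^2$ and $\phi\ge t$, concavity of the square root gives

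$$\phi(s+Y_i)-\phi(s)\le T:=\langle u,Y_i\rangle+\frac{\|Y_i\|^2}{2t}.$$

We have $|T|\le1$ and $T^2\le2\langle u,Y_i\rangle^2+\|Y_i\|^2/(2t)$. As $e^x\le1+x+x^2$ on $[-1,1]$,

$$\mathbb Ee^T\le1+\frac t{2n}+\frac{2t}n+\frac t{2n}\le e^{3t/n}.$$

Apply this conditionally on $s=Y_1+\dots+Y_{i-1}$, for $i=n,\dots,1$. With $\phi(0)=t$ we get $\mathbb E\,e^{\phi(Y_1+\dots+Y_n)}\le e^{4t}$. Since $\phi(s)\ge\|s\|$, Markov's inequality gives $\mathbb P(\|Y_1+\dots+Y_n\|>5t)\le e^{-t}$, which is the claim. □
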